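# Speed Limits for Negative Imaginary Control: An Unbounded Gap between Linear and Nonlinear Controllers without Feedthrough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a negative imaginary (NI) controller can remove energy from a mechanical system, when it has no direct feedthrough, starts at rest and obeys the usual DC gain bound. We construct an explicit NI neural ODE (NINODE) controller whose side signal uses only the directions of sampled position increments. Consider fully actuated plants with an $\eta$-strongly star-convex potential, inertia at most $m$, and suitably bounded damping and inertia variation. When sampled fast enough, the controller settles these plants in time $O(\sqrt{m/\eta})$ on any bounded energy range, whatever their dimension and largest stiffness. This order is optimal for undamped plants with inertia comparable to $m$. A linear time-invariant NI controller that must cover a stiffness ratio $\Lambda$ is slower, in the worst case, by a factor of order at least $\sqrt\Lambda$. For uniformly well-posed families of undamped linear structures, uniform decay under NI control with a fixed gain margin is equivalent to an $L^1$ observability inequality. On an $n$-mode model of a pinned–guided beam with one actuator, our controller, sampled fast enough, settles in time $O(\sqrt{\log n})$. Every linear NI controller of the above kind needs time at least $\frac34\sqrt n$, even if it is tuned to the beam.

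**Keywords:** negative imaginary systems, neural ODEs, Hamiltonian systems, performance limitations, flexible structures.

## 1. Introduction

Lightly damped mechanical systems must often be brought to rest from position measurements, with little knowledge of their stiffness or higher modes. Negative imaginary (NI) systems theory addresses this task [1, 2]. When actuators and sensors are colocated, a strictly NI controller without feedthrough is stabilizing as soon as its DC gain is smaller than the static stiffness of the plant.

The theory extends to nonlinear systems [3], including input-output Hamiltonian systems [4]. Shi, Wang and Manchester [5] used this form to define NI neural ODE (NINODE) controllers. Their interconnection and damping matrices can be learned freely and may depend on a side signal. They proved asymptotic stability for fully actuated plants, and observed numerically that a NINODE outperforms a trained linear NI controller. Later work treats potential shaping [6] and digital hybrid controllers [7]. For linear systems, there are also converse stability theorems [8] and a convex method for optimal passive control [9].

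These results do not say how fast an NI controller can be, or whether a nonlinear one can do something that no linear one can. We address both questions for the controller class underlying [5]: NI controllers without direct feedthrough whose gain is at most the stiffness constant $\eta$ of the plant. Speed is measured by the settling time, which is the worst-case time needed to reduce the plant energy to a quarter when the controller starts at rest.

Specifically, we introduce a *rectifying NINODE*. It has $p+1$ states for $p$ actuators, two scalar parameters, and a side signal computed from position samples. Each settling time bound for it requires sufficiently fast sampling. We prove the following results.

1. **Fully actuated plants.** Suppose the potential is $\eta$-strongly star-convex, the inertia is at most $m$, and the damping and inertia variation satisfy (12). On any bounded energy range, the controller settles in time $O(\sqrt{m/\eta})$. For undamped plants with inertia comparable to $m$, no controller in the class is faster by more than a constant factor (Theorem 3). A single linear time-invariant controller in the class loses a factor of order $\sqrt\Lambda$ on some stiffness in $[\eta,\Lambda\eta]$ (Theorem 4).
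2. **Flexible structures.** A uniformly well-posed family of undamped linear structures can be damped uniformly, with a fixed gain margin, if and only if it is uniformly observable in $L^1$. The rectifying NINODE then does so (Theorem 5).
3. **Separation for a known plant.** On $n$-mode structures with one actuator and equal modal gains, every linear controller in the class needs time of order at least $\sqrt n$. The same holds for every $C^1$ time-invariant controller without a side signal. The rectifying NINODE needs time $O(1)$ for some spectra, and $O(\sqrt{\log n})$ for a beam (Theorem 6 and Section 7).

Several ingredients have earlier origins. Reversing a stored quantity whenever the velocity reverses is the principle of synchronized switch damping [10, 11]. The relation between bounded-force control and dry friction is studied in [12]. Deducing decay from observability of the undamped system goes back to Haraux [13], and was extended to unbounded inputs in [14]. Our skew-symmetric term is Kato's transport generator [15]. Theorems 1(a) and 4 are in the spirit of the Mandelstam–Tamm bound [16] and the Bode–Fano bound [17]. The use of fourth moments follows Rudin [18], and the beam example uses a theorem of Demeter [19]. The contribution here consists of the limits for NI control, a realization of the switching principle that satisfies the NI gain bound, and decay estimates that are uniform in the plant.

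Section 2 defines the plants and controllers. Section 3 proves the lower bounds, and Section 4 constructs the controller. Sections 5 and 6 treat fully actuated plants and flexible structures. Section 7 gives examples.

*Notation:* $|\cdot|$ is the Euclidean norm and $|\cdot|_{op}$ is the operator norm. Inequalities between symmetric matrices are understood in the semidefinite order. The letters $u$ and $y$ always denote the force and the measured position, so a controller has input $y$ and output $u$.

## 2. Preliminaries

### 2.1 Mechanical plants

Consider the plant

$$
\frac{d}{dt}\big(M(q)\dot q\big)-\tfrac12\nabla_q\big(\dot q^TM(q)\dot q\big)+\nabla V(q)+r(q,\dot q)\dot q=Bu,\qquad y=B^Tq, \tag{1}
$$

where $q\in\mathbb R^n$ and $u,y\in\mathbb R^p$. The inertia $M=M^T>0$ and the potential $V$ are of class $C^2$. The damping $r=r^T\ge0$ is locally Lipschitz. We assume that $V(0)=0$, that $V$ is bounded below by a positive definite quadratic form, and that for some $\eta>0$

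$$
V(q)\ge\tfrac12\eta|B^Tq|^2. \tag{2}
$$

The energy is $E=E_{\rm kin}+V$, where $E_{\rm kin}=\frac12\dot q^TM\dot q$. It satisfies $\dot E=u^T\dot y-\dot q^Tr\dot q$.

### 2.2 NI controllers with a gain bound

**Definition 1.** Let $k>0$. A controller belongs to $\mathcal N_k$ if, when it starts at rest, its output is absolutely continuous, $u(0)=0$, and

$$
\int_0^t y^T\dot u\,ds\ \ge\ \frac{|u(t)|^2}{2k}\qquad\text{for all }t\ge0. \tag{3}
$$

The controller may be time-varying and may use any additional information about the plant. Closed-loop solutions are assumed to exist for all $t\ge0$. Note that $\mathcal N_k\subset\mathcal N_{k'}$ for $k\le k'$.

Inequality (3) holds whenever there is a storage function $H$ that vanishes at rest and satisfies $\dot H\le y^T\dot u$ and $H\ge|u|^2/(2k)$. This covers two standard classes.

The first consists of the NINODE controllers of [5],

$$
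\dot x=[J(x,z)-R(x,z)]\big(\nabla H(x)-\nabla^TC(x)y\big),\qquad u=C(x), \tag{4}
$$

where $J=-J^T$, $R>0$ and $z$ is a side signal. The conditions of [5, Theorem 3] give $H\ge\frac12\gamma^2|x|^2$ and $|C(x)|\le\overline\mu|x|$ with $\overline\mu<\sqrt\eta\,\gamma$. Hence (3) holds with $k=\overline\mu^2/\gamma^2<\eta$.

The second consists of strictly proper rational NI transfer functions $G_c$ without a pole at the origin. By the NI lemma [1, 20], a minimal realization with output matrix $C$ has a storage function $\frac12x^TY^{-1}x$, where $Y>0$ and $G_c(0)=CYC^T$. Hence (3) holds whenever $G_c(0)\le kI$.

**Definition 2.** Fix an energy level $E_*\in(0,\infty]$. The *settling time* $\tau$ of a closed loop is the infimum of all $T$ with the following property. If the controller starts at rest and $E(0)\le E_*$, then $E(t)\le E(0)/4$ for all $t\ge T$. For linear plants we take $E_*=\infty$.

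## 3. Speed Limits for NI Controllers

The gain bound limits the force in terms of the energy that the controller has already absorbed.

**Lemma 1.** *Suppose $r=0$ and the controller belongs to $\mathcal N_k$. Let $g=u-ky$ and $\Psi(t)=E(0)-E(t)+\frac k2|y(t)|^2$. Then*

$$
\dot\Psi=-g^T\dot y,\qquad |g|^2\le2k\Psi. \tag{5}
$$

*If $k<\eta$, then also $(1/k-1/\eta)|u|^2\le2E(0)$.*

**Proof.** The identity follows from $\dot E=u^T\dot y$. Integrating (3) by parts gives

$$
\frac{|u|^2}{2k}-y^Tu\le E(0)-E(t).
$$

Adding $\frac k2|y|^2$ to both sides gives the inequality in (5). The last claim follows because (2) implies $y^Tu-E(t)\le y^Tu-\frac\eta2|y|^2\le|u|^2/(2\eta)$. ∎

For a linear plant, we call a controller *linear* if the closed-loop force depends linearly on the initial state of the plant. This includes time-varying linear controllers of any order. We call a controller *smooth autonomous* if it has the form $\dot x=f(x,y)$, $u=C(x)$, where $f$ and $C$ are of class $C^1$ and vanish at the origin.

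**Theorem 1.** *Suppose $r=0$ and $\vartheta=\sup_q|B^TM(q)^{-1/2}|_{op}$ is finite. Let the controller belong to $\mathcal N_k$ with $k\le\eta$.*

*(a) For every $E_*>0$, we have $\tau\ge\dfrac{\pi}{3\vartheta\sqrt k}$.*

*(b) If the plant is linear and the controller is linear or smooth autonomous, then $\tau\ge\dfrac{3n}{4p\,\vartheta\sqrt k}$.*

**Proof.** Take $q(0)=0$ and $\dot q(0)\ne0$, so that $\Psi(0)=0$. By (2), we have $E_{\rm kin}\le E-\frac k2|y|^2=E(0)-\Psi$. Therefore

$$
0\le\Psi\le E(0),\qquad|\dot y|^2\le2\vartheta^2\big(E(0)-\Psi\big). \tag{6}
$$

If $T>\tau$, then $\Psi(T)\ge\frac34E(0)$.

(a) By (5) and (6), $\dot\Psi\le2\vartheta\sqrt k\sqrt{\Psi(E(0)-\Psi)}$. The continuous function $\theta=\arcsin\sqrt{\Psi/E(0)}$ therefore satisfies $\dot\theta\le\vartheta\sqrt k$ whenever $0<\theta<\pi/2$. Since $\theta(0)=0$ and $\theta(T)\ge\pi/3$, the claim follows.

(b) First let the controller be linear. Take $\dot q(0)=M^{-1/2}v$, so that $E(0)=\frac12|v|^2$. Then $g(t)=\Gamma(t)v$ and $\dot y(t)=\Upsilon(t)v$ for some $p\times n$ matrices $\Gamma$ and $\Upsilon$. By (5) and (6),

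$$
\frac{|\Gamma v|^2}{k}+\frac{|\Upsilon v|^2}{\vartheta^2}\le|v|^2 .
$$

Thus $\dot\Psi=-(\Gamma v)^T\Upsilon v$ is a quadratic form in $v$ that is at most $\frac12\vartheta\sqrt k|v|^2$. It vanishes on $\ker\Upsilon$, which has codimension at most $p$, so it has at most $p$ positive eigenvalues. Its trace is therefore at most $\frac12p\vartheta\sqrt k$.

Now sum over an orthonormal basis of vectors $v$ and integrate over $[0,T]$. This gives $\frac38n\le\frac12p\vartheta\sqrt k\,T$, which is the claim.

For a smooth autonomous controller, the closed loop is a $C^1$ differential equation with an equilibrium at the origin. Replace $v$ by $\varepsilon v$. As $\varepsilon\to0$, the signals $g/\varepsilon$ and $\dot y/\varepsilon$ converge uniformly on $[0,T]$ to linear functions of $v$. The inequalities above pass to the limit, and the same argument applies. ∎

The reason for part (b) is that a linear controller can draw power from at most $p$ independent initial velocities at a time.

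**Remark 1.** The absence of feedthrough matters, because a large feedthrough term can imitate velocity feedback. Suppose $u=-Dy+u'$, where $D\ge0$ is a scalar and $u'$ is generated by a controller in $\mathcal N_{k+D}$. For $q(0)=0$, the calculation in Lemma 1 gives $|g|^2\le2(k+D)\Psi$. Theorem 1 then holds with $\sqrt{k+D}$ in place of $\sqrt k$.

## 4. A Rectifying NINODE Controller

Let $P=[\,I_p\ \ 0\,]\in\mathbb R^{p\times(p+1)}$, $0<k\le\eta/2$ and $\lambda>0$. Consider the controller

$$
\dot x=\big[J(z)-\lambda I\big]\big(x-\sqrt k\,P^Ty\big),\qquad u=\sqrt k\,Px,\qquad J(z)=\dot ww^T-w\dot w^T, \tag{7}
$$

with state $x\in\mathbb R^{p+1}$ and side signal $z=(w,\dot w)$.

To define $w$, fix sampling instants $0=t_0<t_1<\cdots$ that tend to infinity. For $j\ge1$, let $\sigma_j$ be the unit vector in the direction of $y(t_j)-y(t_{j-1})$, with $\sigma_j=0$ if this increment vanishes. Set $\sigma_{-1}=\sigma_0=0$. On $[t_j,t_{j+1}]$, let $d(t)$ interpolate linearly from $\sigma_{j-1}$ to $\sigma_j$, and put

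$$
w=\frac{1}{\sqrt{1+|d|^2}}\begin{bmatrix}-d\\1\end{bmatrix}.
$$

The unit vector $w$ is continuous and piecewise smooth. It depends causally on the measured position alone.

The controller (7) has the form (4), with $H=\frac12|x|^2$ and $C(x)=\sqrt kPx$. It belongs to $\mathcal N_k$ and satisfies the gain condition of [5].

Define $\xi=x-\sqrt kP^Ty$. Then $g=u-ky=\sqrt kP\xi$ and

$$
\dot\xi=(J-\lambda I)\xi-\sqrt kP^T\dot y. \tag{8}
$$

The Lyapunov function $W=E+H-y^Tu$ of [5] satisfies

$$
W=E-\tfrac k2|y|^2+\tfrac12|\xi|^2,\qquad\dot W=-\dot q^Tr\dot q-\lambda|\xi|^2. \tag{9}
$$

By (2), we have $\frac12E+\frac12|\xi|^2\le W\le E+\frac12|\xi|^2$. The sublevel sets of $W$ are compact, so solutions exist for all time. Also, $W(0)=E(0)$ when $x(0)=0$. Since (9) holds for every side signal, slow sampling cannot destroy Lyapunov stability.

The next lemma shows that the component of $\xi$ along $w$ is driven by the speed $|\dot y|$, whatever the direction of motion.

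**Lemma 2.** *Let $s\in(t_j,t_{j+1})$ with $j\ge2$. Suppose $s-t_{j-2}\le3h$ and $|\ddot y|\le a$ on $[t_{j-2},s]$. Then $\rho=w^T\xi$ satisfies*

$$
\dot\rho(s)+\lambda\rho(s)\ge\sqrt k\Big(\frac{|\dot y(s)|}{\sqrt2}-6ha\Big).
$$

**Proof.** Since $|w|=1$, we have $w^T\dot w=0$, and hence $w^TJ=-\dot w^T$. By (8),

$$
\dot\rho+\lambda\rho=-\sqrt k\,w^TP^T\dot y=\frac{\sqrt k\,d^T\dot y}{\sqrt{1+|d|^2}}.
$$

For $i\in\{j-1,j\}$, let $v_i$ be the mean of $\dot y$ over $[t_{i-1},t_i]$. Then $\sigma_i^Tv_i=|v_i|$ and $|\dot y(s)-v_i|\le3ha$. Hence $\sigma_i^T\dot y(s)\ge|\dot y(s)|-6ha$. The same bound holds for the convex combination $d(s)$. The claim follows because $1\le\sqrt{1+|d|^2}\le\sqrt2$. ∎

To obtain a decay rate, we impose one condition on the plant.

**Assumption 1.** There are $T>0$ and $A\ge1$ with the following property. Every motion of (1) on an interval of length $T$, with continuous input $u=ky+g$, satisfies

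$$
\min E\le\tfrac14\max E+AS\sqrt{\max E},\qquad S=\sqrt k\int|\dot y|\,dt+\frac{\max|g|}{\sqrt k}.
$$

The extrema and the integral are taken over that interval.

Assumption 1 says that the plant cannot keep its energy while its output barely moves and $g$ is small. It is verified in Sections 5 and 6.

We also need a constant $L>0$ such that

$$
|\ddot y|\le L\sqrt W\qquad\text{whenever }W\le E_*. \tag{10}
$$

Such a constant exists for every finite $E_*$. Indeed, $\ddot y$ is a locally Lipschitz function of $(q,\dot q,x)$ that vanishes at the origin. On its compact sublevel set, $W$ dominates a positive definite quadratic form. For linear plants, (10) holds with $E_*=\infty$. The constant $L$ does not depend on $\lambda$ or on the sampling instants.

**Theorem 2.** *Suppose Assumption 1 and (10) hold. Apply the controller (7) with $\lambda=1/T$, and let*

$$
h=\min\Big\{\frac T3,\ \frac{1}{816\,ALT\sqrt k}\Big\}.
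$$

*If $W(t)\le E_*$ and every sampling interval that meets $[t,t+4T]$ has length at most $h$, then*

$$
W(t+4T)\le\big(1-(192A)^{-2}\big)W(t). \tag{11}
$$

*In particular, suppose all sampling intervals have length at most $h$, $x(0)=0$ and $E(0)\le E_*$. Then, with $c_0=384^{-2}$,*

$$
E(t)\le3\exp\Big(-\frac{c_0t}{A^2T}\Big)E(0),\qquad\text{and hence}\qquad\tau\le\frac{\ln12}{c_0}A^2T.
$$

**Proof.** Shift time so that the interval is $[0,4T]$. Put $W_0=W(0)$ and $\Delta=W_0-W(4T)$. We may assume $W_0>0$. By (9),

$$
\frac1T\int_0^{4T}|\xi|^2dt\le\Delta .
$$

Hence there are $s_1\in[T,2T]$ and $s_2\in[3T,4T]$ with $|\xi(s_i)|\le\sqrt\Delta$. By the Cauchy–Schwarz inequality, we also have $\lambda\int_T^{4T}|\xi|\,dt\le\sqrt{3\Delta}$.

We first bound the path length $\ell=\int_{s_1}^{s_2}|\dot y|\,dt$. Since $3h\le T$, Lemma 2 applies almost everywhere on $[T,4T]$, with $a=L\sqrt{W_0}$. Integrating it over $[s_1,s_2]$ and using $|\rho|\le|\xi|$ gives

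$$
\frac{\sqrt k\,\ell}{\sqrt2}\le(2+\sqrt3)\sqrt\Delta+18\sqrt k\,hLT\sqrt{W_0}.
$$

Next, (8) and the skew-symmetry of $J$ give $\frac d{dt}|\xi|\le\sqrt k|\dot y|$ almost everywhere. Hence $|\xi|\le\sqrt\Delta+\sqrt k\,\ell$ on $[s_1,s_2]$. Combining these bounds with the choice of $h$, we obtain

$$
S':=\sqrt k\,\ell+\max_{[s_1,s_2]}|\xi|\le12\sqrt\Delta+51\sqrt k\,hLT\sqrt{W_0}\le12\sqrt\Delta+\frac{\sqrt{W_0}}{16A}.
$$

Suppose (11) fails. Then $\sqrt\Delta<\sqrt{W_0}/(192A)$, so $S'\le\sqrt{W_0}/(8A)$. On $[2T,3T]$ we have $S\le S'$ and $\max E\le2W_0$. Assumption 1 on this interval gives

$$
\min E\le\tfrac12W_0+\tfrac{\sqrt2}{8}W_0<0.7\,W_0.
$$

On the same interval, however,

$$
E\ge W-\tfrac12|\xi|^2\ge W_0-\Delta-\tfrac12S'^2>0.99\,W_0.
$$

This contradiction proves (11). The remaining claims follow by iterating (11), since $W$ is nonincreasing, $E\le2W$ and $W(0)=E(0)$. ∎

## 5. The Fully Actuated Case

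Let $B=I$. For $\eta,m>0$ and $b\ge0$, let $\mathcal P(\eta,m,b)$ be the class of plants (1) that satisfy, at every state,

$$
q^T\nabla V\ge V+\tfrac\eta2|q|^2,\qquad M\le mI,\qquad\sum_iq_i\frac{\partial M}{\partial q_i}\le bM,\qquad r\le b\sqrt{\eta m}\,I. \tag{12}
$$

The first condition is strong star-convexity. It holds for every $\eta$-strongly convex potential. It also holds for nonconvex potentials that satisfy (2) and for which $V(q)/|q|^2$ is nondecreasing along rays. It implies the Polyak–Łojasiewicz inequality $|\nabla V|^2\ge2\eta V$, so $\mathcal P(\eta,m,b)$ is a subclass of the plants in [5]. No upper bound is placed on the stiffness or the dimension.

**Theorem 3.** *Apply the controller (7), with $k=\eta/2$, $\lambda=\frac18\sqrt{\eta/m}$ and $x(0)=0$, to a plant in $\mathcal P(\eta,m,b)$. Let $c=c_0/(8(1+b)^2)$.*

*(a) For every finite $E_*$ there is $h>0$, depending on the plant and on $E_*$, with the following property. If the sampling intervals have length at most $h$ and $E(0)\le E_*$, then*

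$$
E(t)\le3e^{-c\sqrt{\eta/m}\,t}E(0).
$$

*(b) If the sampling intervals tend to zero, for example $t_j=\sqrt j$, then $E(t)=O(e^{-c\sqrt{\eta/m}\,t})$ for every plant in the class and every initial state. Only the implied constant depends on the plant and the initial state.*

*(c) If $r=0$ and $M\ge m_-I$ with $m_->0$, then every controller in $\mathcal N_\eta$ has $\tau\ge\frac\pi3\sqrt{m_-/\eta}$.*

**Proof.** We verify Assumption 1 using the virial identity. By (1) and (12), with $u=\frac\eta2q+g$,

$$
\begin{aligned}
\frac d{dt}\big(q^TM\dot q\big)&=2E_{\rm kin}+\tfrac12\dot q^T\Big(\sum_iq_i\frac{\partial M}{\partial q_i}\Big)\dot q-q^T\nabla V-q^Tr\dot q+q^Tu\\
&\le(3+b)E_{\rm kin}-E+|q|\big(b\sqrt{\eta m}\,|\dot q|+|g|\big).
\end{aligned}
$$

Let $\overline E$ be the maximum of $E$ on an interval of length $T$. On this interval,

$$
|q|\le\sqrt{2\overline E/\eta},\qquad E_{\rm kin}\le\sqrt{m\overline E/2}\,|\dot q|,\qquad|q^TM\dot q|\le2\sqrt{\tfrac m\eta VE_{\rm kin}}\le\sqrt{\tfrac m\eta}\,\overline E.
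$$

Integrating the virial inequality gives

$$
T\min E\le2\sqrt{\tfrac m\eta}\,\overline E+3(1+b)\sqrt{\tfrac{m\overline E}2}\int|\dot q|\,dt+T\sqrt{\tfrac{2\overline E}\eta}\max|g|.
$$

Dividing by $T=8\sqrt{m/\eta}$ shows that Assumption 1 holds with $A=1+b$.

Part (a) now follows from Theorem 2. For part (b), take any finite $E_*\ge W(0)$. The sampling intervals are eventually shorter than the corresponding $h$, so (11) holds for all large $t$. Part (c) is Theorem 1(a), since $\vartheta\le m_-^{-1/2}$. ∎

For undamped plants, a controller whose parameters $k$ and $\lambda$ use only $\eta$ and $m$ therefore competes with every controller in $\mathcal N_\eta$, including those that know the plant and its state. The loss factor depends only on $b$ and $m/m_-$. Linear time-invariant controllers do not have this property, even for one degree of freedom.

**Theorem 4.** *Let $\Lambda\ge1$, and consider the plants $m\ddot q+\kappa q=u$, $y=q$, with $\kappa\in[\eta,\Lambda\eta]$. Let $G_c$ be a strictly proper rational NI controller with $G_c(0)\le\eta$. Then for some $\kappa$ in this range,*

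$$
\tau\ge\frac{\sqrt\Lambda}{200}\sqrt{\frac m\eta}.
$$

*In contrast, one controller (7), with a sampling period depending on $\Lambda$, gives $\tau\le C\sqrt{m/\eta}$ for all these plants, where $C$ is an absolute constant.*

**Proof.** The second claim follows from Theorem 3(a) with $b=0$, since (10) holds globally with one constant $L$ for the whole range of $\kappa$.

For the first claim, rescale so that $m=\eta=1$. By Theorem 3(c), we may assume $\sqrt\Lambda\ge200$. Put $\delta=200/\sqrt\Lambda\le1$, and suppose that $\tau\le1/\delta$ for all $\kappa\in[\Lambda/2,\Lambda]$.

The function $sG_c(s)$ is positive real [20]. Since $G_c(\infty)=0$, Cauer's representation of positive real functions [21] gives $G_c(s)=\int(s^2+\Omega^2)^{-1}d\nu(\Omega)$ for a positive measure $\nu$ on $[0,\infty)$. Here $\int\Omega^{-2}d\nu=G_c(0)\le1$. Let $\mu$ be the probability measure obtained from $\Omega^{-2}\nu$ by adding the mass $1-G_c(0)$ at zero. Then

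$$
G_c(s)=\int\frac{\Omega^2\,d\mu}{s^2+\Omega^2},\qquad Z(s):=\frac{1-G_c(s)}s=\frac12\int\Big(\frac1{s-i\Omega}+\frac1{s+i\Omega}\Big)d\mu.
$$

On the line $s=\delta+i\omega$, these formulas give

$$
\operatorname{Re}Z\ge0,\qquad\int_{\mathbb R}\operatorname{Re}Z\,d\omega=\pi,\qquad|G_c|\le1+\frac{|s|}\delta,\qquad\omega\operatorname{Im}G_c\le0. \tag{13}
$$

Take $q(0)=0$ and $\dot q(0)=1$, and apply Lemma 1 with $k=1$. The signals $\dot y$ and $g$ are bounded, by (5) and (6). Their Laplace transforms are $s/D_\kappa$ and $-Zs/D_\kappa$, where $D_\kappa=s^2+\kappa-G_c$. We have $\Psi(0)=0$, $\Psi\ge0$, and $\Psi\ge3/8$ for $t>1/\delta$. Parseval's identity and integration by parts give

$$
\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}Z\,\frac{|s|^2}{|D_\kappa|^2}\,d\omega=\int_0^\infty e^{-2\delta t}\dot\Psi\,dt=2\delta\int_0^\infty e^{-2\delta t}\Psi\,dt\ge\frac3{8e^2}>\frac1{20}. \tag{14}
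$$

Let $F(s)$ be the mean of $|s|^2/|D_\kappa|^2$ over $\kappa\in[\Lambda/2,\Lambda]$. We bound it in three ranges, using (13).

- If $|s|\le\sqrt\Lambda/2$, then $|D_\kappa|\ge\frac\Lambda2-\frac\Lambda4-1-\frac\Lambda{400}\ge\frac\Lambda5$. Hence $F\le7/\Lambda$.
- If $|s|\ge2\sqrt\Lambda$, then $|D_\kappa|\ge|s|^2-\Lambda-1-|s|/\delta\ge|s|^2/2$. Hence $F\le1/\Lambda$.
- In the remaining range, $|\omega|\ge|s|/2$, so $|\operatorname{Im}D_\kappa|\ge2\delta|\omega|\ge\delta|s|$. Since $\int_{\mathbb R}|D_\kappa|^{-2}d\kappa=\pi/|\operatorname{Im}D_\kappa|$, we get $F\le2\pi|s|/(\Lambda\delta)\le\pi/50$.

Thus $F\le\pi/50$ on the whole line. By (13), the mean over $\kappa$ of the left side of (14) is at most $\pi/100<1/20$. This is a contradiction. ∎

## 6. The Flexible Structure Case

We now allow fewer actuators than modes. Consider

$$
\ddot q+Kq=Bu,\qquad y=B^Tq,\qquad K=K^T>0. \tag{15}
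$$

Condition (2) is equivalent to $B^TK^{-1}B\le\eta^{-1}I$, which is a bound on the DC gain of the plant. Write $X=(q,\dot q)$, with the energy norm $\|X\|^2=q^TKq+|\dot q|^2=2E$. Define

$$
\alpha(T)=\min_{u=0,\ \|X(0)\|=1}\int_0^T|\dot y|\,dt,\qquad\beta(T)=\sup_{X(0)=0,\ |u|\le1}\int_0^T|\dot y|\,dt.
$$

Thus $\alpha$ is the $L^1$ observability constant of the free structure. We call a family of structures *uniformly well-posed* if $\beta(T)$ is bounded over the family for every $T$.

**Lemma 3.** *If a controller in $\mathcal N_k$ with $k<\eta$ is applied to (15), then $\alpha(T)\ge\frac12\sqrt{1/k-1/\eta}$ for every $T>\tau$.*

**Proof.** Let $\|X(0)\|=1$. Let $X^0$ be the free motion from the same state, with output $y^0$. In the energy inner product, $\frac d{dt}\langle X,X^0\rangle=u^T\dot y^0$. Since $\|X(T)\|\le\frac12$ and $\|X^0(T)\|=1$, we obtain $\frac12\le\max|u|\int_0^T|\dot y^0|\,dt$. The claim follows from the bound on $|u|$ in Lemma 1. ∎

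**Lemma 4.** *Let $0<k\le\eta/2$. Suppose every motion of (15) on $[0,T_0]$ with continuous input satisfies*

$$
\|X(0)\|\le a_1\int_0^{T_0}|\dot y|\,dt+a_2\max|u|. \tag{16}
$$

*Then, for every integer $N\ge1$, Assumption 1 holds with*

$$
T=NT_0,\qquad A=\max\Big\{1,\ \sqrt2\Big(\frac{a_1}{N\sqrt k}+a_2\sqrt k\Big)\Big\}.
$$

**Proof.** Let $\ell$ be the path length of $y$ on an interval of length $NT_0$. Choose a subinterval of length $T_0$ on which the path length is at most $\ell/N$, and call it $[0,T_0]$.

Subtract the static deflection $q_s=kK^{-1}By(0)$ from $q$. The resulting motion $\widetilde X$ has the same velocity as before. Its input is $g+k(y-y(0))$, which is bounded by $\max|g|+k\ell=\sqrt kS$. By (16),

$$
\|\widetilde X(0)\|\le\Big(\frac{a_1}{N\sqrt k}+a_2\sqrt k\Big)S.
$$

Moreover,

$$
q_s^TKq_s\le\frac{k^2}\eta|y(0)|^2\le\frac{k^2}{\eta^2}\|X(0)\|^2\le\tfrac14\|X(0)\|^2.
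$$

Hence $\|X(0)\|\le2\|\widetilde X(0)\|$, which gives $\sqrt{E(0)}\le AS$. Therefore $\min E\le AS\sqrt{\max E}$. ∎

**Theorem 5.** *Consider a uniformly well-posed family of structures (15), of arbitrary dimensions, that satisfy (2) with a common $\eta$. Fix $0<k\le\eta/2$. The following statements are equivalent.*

*(i) For some $k'<\eta$, each structure has a controller in $\mathcal N_{k'}$ such that the settling times are bounded over the family.*

*(ii) For some $T_0$, the constants $\alpha(T_0)$ are bounded away from zero over the family.*

*(iii) There are $\lambda,c>0$ with the following property. For every structure, the controller (7), started at rest and sampled fast enough, gives $E(t)\le3e^{-ct}E(0)$ for all initial states.*

**Proof.** Lemma 3 shows that (i) implies (ii).

Assume (ii). Splitting a motion into its free and zero-state parts gives (16) with $a_1=1/\alpha(T_0)$ and $a_2=\beta(T_0)/\alpha(T_0)$. These constants are bounded over the family. By Lemma 4, Assumption 1 holds with common values of $T$ and $A$. Theorem 2 then gives (iii).

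Finally, (iii) implies (i) because the controller (7) belongs to $\mathcal N_k$. ∎

To compare with linear controllers, we specialize to one actuator and equal modal gains:

$$
\ddot q_j+\omega_j^2q_j=u,\qquad y=\sum_{j=1}^nq_j, \tag{17}
$$

where $1=\omega_1<\dots<\omega_n$ are integers. We take the largest admissible stiffness constant, $\eta=(\sum_j\omega_j^{-2})^{-1}$, which lies in $[6/\pi^2,1]$. Let $Q\ge1$ be any constant such that, for all $c\in\mathbb C^n$,

$$
\frac1{2\pi}\int_0^{2\pi}\Big|\sum_jc_je^{i\omega_jt}\Big|^4dt\le Q^2|c|^4. \tag{18}
$$

**Theorem 6.** *Consider the structure (17).*

*(a) Every linear or smooth autonomous controller in $\mathcal N_\eta$ has $\tau\ge\frac34\sqrt n$.*

*(b) Suppose $\omega_{j+l}-\omega_j\ge l^2/2$ for all $j,l\ge1$ with $j+l\le n$. Then the controller (7), with $k=1/4$, $\lambda=1/(2\pi\lceil Q\rceil)$ and sufficiently fast sampling, has $\tau\le CQ$, where $C$ is an absolute constant.*

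**Proof.** Part (a) is Theorem 1(b) with $p=1$, $\vartheta=\sqrt n$ and $k=\eta\le1$.

For part (b), we prove (16) with $T_0=2\pi$. By homogeneity, we may assume $\|X(0)\|=1$. Write $\dot y=\varphi+\psi$, where $\varphi$ is the free response and $\psi$ is the zero-state response. Norms and integrals in time are taken over $[0,2\pi]$.

The transfer function from $u$ to $\psi$ is

$$
\frac12\sum_j\Big(\frac1{s-i\omega_j}+\frac1{s+i\omega_j}\Big).
$$

Given a real number, list the frequencies on either side of it in order of distance, starting from $l=0$. The $l$th is at distance at least $l^2/2$. On the line $\operatorname{Re}s=1/(2\pi)$, the transfer function is therefore bounded by $2(2\pi+\sum_{l\ge1}2/l^2)<20$. Extend $u$ by zero and apply Parseval's identity with the weight $e^{-t/(2\pi)}$. This gives

$$
\|\psi\|_{L^2}\le20e\sqrt{2\pi}\max|u|.
$$

The free response is $\varphi=\operatorname{Re}\sum_jc_je^{i\omega_jt}$, where $c_j=\dot q_j(0)+i\omega_jq_j(0)$ and $|c|=1$. Hence $\int\varphi^2=\pi$ and $\int\varphi^4\le2\pi Q^2$. Let $\chi$ equal $\varphi$ where $|\varphi|\le2Q$, and zero elsewhere. Then

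$$
\frac\pi2\le\int\varphi^2-\frac1{4Q^2}\int\varphi^4\le\int\varphi\chi=\int\dot y\chi-\int\psi\chi\le2Q\int|\dot y|+\sqrt\pi\,\|\psi\|_{L^2}.
$$

Thus (16) holds with $a_1=4Q/\pi$ and $a_2=40\sqrt2\,e$.

Since $1/4\le\eta/2$, Lemma 4 applies with $N=\lceil Q\rceil$. It gives Assumption 1 with $T=2\pi\lceil Q\rceil$ and with $A$ bounded by an absolute constant. Theorem 2 completes the proof. ∎

Part (a) has a consequence for NINODE design. A controller with a $C^1$ vector field, a $C^1$ output map and no side signal inherits the linear limit at small amplitudes, however it is trained. Passing this limit at all amplitudes requires a side signal or a loss of differentiability.

## 7. Illustrative Examples

**The mass-spring system of [5].** This plant has masses $0.02$, $0.01$ and $0.03$ kg. Its springs have linear constants $15$, $10$ and $20$, and hardening cubic terms. The inverse of the linear stiffness matrix has trace $\frac1{15}+\frac16+\frac{13}{60}=0.45$, so $V$ is $2$-strongly convex. Theorem 3 applies with $\eta=2$, $m=0.03$, $m_-=0.01$ and $b=0$. No controller in $\mathcal N_2$ settles in less than $0.074$ s. On any bounded energy range, the rectifying NINODE with fast sampling is within an absolute constant factor of this limit. The factor does not change if the cubic coefficients are increased.

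**Frequencies with distinct sums.** Suppose the sums $\omega_i+\omega_j$ with $i\le j$ in (17) are distinct, as they are for $\omega_j=2^{j-1}$. Parseval's identity for the square of the sum in (18) shows that we may take $Q=\sqrt2$. Any $l+1$ of these frequencies have $l(l+1)/2$ distinct positive differences, so the spacing condition in Theorem 6(b) holds. A two-state NINODE with fixed $k$ and $\lambda$, sampled fast enough, therefore settles in a time bounded independently of $n$.

**An Euler–Bernoulli beam.** Consider a uniform beam that is pinned at one end and guided at the other. The force and the position measurement are at the guided end. In suitable units, its first $n$ modes are described by (17) with $\omega_j=(2j-1)^2$. These frequencies satisfy the spacing condition.

Demeter [19, Theorem 1.1] proved that, for $N\ge2$ and an absolute constant $C$,

$$
\Big\|\sum_{l=1}^Nc_le^{2\pi il^2t}\Big\|_{L^4(0,1)}\le C(\log N)^{1/4}|c|.
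$$

See also [22] for a polylogarithmic bound. We may therefore take $Q=O(\sqrt{\log n})$ for $n\ge2$. Theorem 6 gives

$$
\tau_{\text{rectifying}}=O\big(\sqrt{\log n}\big),\qquad\tau_{\text{linear}}\ge\tfrac34\sqrt n.
$$

The classical divisor bound for sums of two squares already gives $Q=n^{o(1)}$, which suffices for an unbounded gap. By Remark 1, a linear controller would need a feedthrough of order at least $n/\log n$ to reach a settling time $O(\sqrt{\log n})$.

**A string.** The advantage of nonlinearity depends on the spectrum. A string that is fixed at one end and driven at the other has $\omega_j=2j-1$. Let $\Phi$ be the Fejér kernel of degree $2n-1$, and consider the free velocity

$$
\varphi(t)=\tfrac12\big(\Phi(t)-\Phi(t+\pi)\big)=2\sum_{j=1}^n\Big(1-\frac{2j-1}{2n}\Big)\cos\big((2j-1)t\big).
$$

It satisfies $\int_0^{2\pi}|\varphi|\le2\pi$, while $\|X(0)\|^2=(4n^2-1)/(3n)\ge n$. Hence $\alpha(T)\le(T+2\pi)/\sqrt n$. By Lemma 3, every controller in $\mathcal N_{\eta/2}$, linear or not, has $\tau\ge\frac12\sqrt n-2\pi$.

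## 8. Conclusion

For NI controllers without feedthrough, the DC gain condition imposes a speed limit, and this limit can be far more severe for linear controllers. An explicit NINODE attains the optimal order for undamped, fully actuated plants that satisfy (12) and have well-conditioned inertia. It achieves uniform decay on every uniformly well-posed family of undamped linear structures for which any NI controllers with a fixed gain margin can do so. On $n$-mode beam models, it is faster than every linear controller in the class by a factor of order at least $\sqrt{n/\log n}$.

The constants in our upper bounds are large and have not been optimized. The rate estimates require exact position measurements and sampling that resolves the fastest motion of the plant. We have not established a stiffness-independent rate under the Polyak–Łojasiewicz condition alone, nor decided whether the logarithm in the beam example can be removed.

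## References

[1] A. Lanzon and I. R. Petersen. Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Trans. Automatic Control*, 53(4), 2008.

[2] I. R. Petersen and A. Lanzon. Feedback control of negative-imaginary systems. *IEEE Control Systems Magazine*, 30(5), 2010.

[3] A. G. Ghallab, M. A. Mabrok and I. R. Petersen. Extending negative imaginary systems theory to nonlinear systems. *IEEE Conf. Decision and Control*, 2018.

[4] A. J. van der Schaft. Positive feedback interconnection of Hamiltonian systems. *IEEE Conf. Decision and Control*, 2011.

[5] K. Shi, R. Wang and I. R. Manchester. Negative imaginary neural ODEs: Learning to control mechanical systems with stability guarantees. arXiv:2504.19497, 2025.

[6] K. Shi and I. R. Manchester. Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping. arXiv:2605.06097, 2026.

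[7] K. Shi, D. Dadkhah, I. R. Petersen and S. O. R. Moheimani. Digital control of negative imaginary systems using discrete-time multi-HIGS: Application to a dual-stage MEMS force sensor. arXiv:2604.10176, 2026.

[8] S. Z. Khong, D. Zhao and A. Lanzon. Converse negative imaginary theorems. arXiv:2306.02016, 2023.

[9] J. T. Scruggs. Optimal $\mathbb H_2$ control with passivity-constrained feedback: Convex approach. arXiv:2505.10811, 2025.

[10] C. Richard, D. Guyomar, D. Audigier and H. Bassaler. Enhanced semi-passive damping using continuous switching of a piezoelectric device on an inductor. *Proc. SPIE*, 3989, 2000.

[11] J. Ducarne, O. Thomas and J.-F. Deü. Structural vibration reduction by switch shunting of piezoelectric elements: Modeling and optimization. *J. Intelligent Material Systems and Structures*, 21, 2010.

[12] A. Fedorov and A. Ovseevich. Asymptotic control theory for a system of linear oscillators. *Moscow Mathematical Journal*, 16, 2016.

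[13] A. Haraux. Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps. *Portugaliae Mathematica*, 46, 1989.

[14] K. Ammari and M. Tucsnak. Stabilization of second order evolution equations by a class of unbounded feedbacks. *ESAIM: Control, Optimisation and Calculus of Variations*, 6, 2001.

[15] T. Kato. On the adiabatic theorem of quantum mechanics. *J. Physical Society of Japan*, 5, 1950.

[16] L. Mandelstam and I. Tamm. The uncertainty relation between energy and time in non-relativistic quantum mechanics. *J. Physics (USSR)*, 9, 1945.

[17] R. M. Fano. Theoretical limitations on the broadband matching of arbitrary impedances. *J. Franklin Institute*, 249, 1950.

[18] W. Rudin. Trigonometric series with gaps. *J. Mathematics and Mechanics*, 9, 1960.

[19] C. Demeter. Sharp $\Lambda(4)$ for squares. arXiv:2612.12411, 2026.

[20] J. Xiong, I. R. Petersen and A. Lanzon. A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems. *IEEE Trans. Automatic Control*, 55(10), 2010.

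[21] W. Cauer. The Poisson integral for functions with positive real part. *Bull. American Mathematical Society*, 38, 1932.

[22] The $\Lambda(4)$ constant of the squares. arXiv:2612.14190, 2026.
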